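# Smaller Steps Can Force Larger Gradients in Neural Network Training: Sharp Exponents at the Loss Plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li, Sra and Jadbabaie observed that the training loss of a network can stabilize while its full gradient stays large, and that a lower learning rate can make the gradient larger still. We determine how strong this effect can be for single-sample SGD on homogeneous networks with cross-entropy loss and no weight decay. Under an invariant measure with bounded mean loss and finite second moment, the mean squared gradient is $O(1/\eta)$ at step size $\eta$. Our main result is a matching example. For every depth $L\ge2$ and $\varepsilon>0$, we construct a finite dataset and an initialization of a linear or ReLU network, both independent of $\eta$. For small $\eta$, with high probability, SGD reaches a long plateau of nearly optimal loss on which the squared full gradient is $\Omega(\eta^{-1+\varepsilon})$. The same bound holds under a measure that is invariant up to an exponentially small error. For small steps decaying as $t^{-\alpha}$ with $0<\alpha<\frac{2L-2}{2L-1}$, the construction makes the loss converge to its infimum while the gradient norm tends to infinity, again with high probability. For smooth homogeneous networks this range of $\alpha$ cannot be extended upward.

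## 1 Introduction

Standard theory treats the gradient that remains at the end of SGD training as an effect of the step size. If smoothness and noise are bounded, its long-run mean square is $O(\eta)$ (Ghadimi & Lan, 2013). With Robbins–Monro steps it tends to zero (Bertsekas & Tsitsiklis, 2000).

Zhang et al. (2022) found different behavior in ResNet and Transformer-XL training. The loss levels off, but the full gradient does not vanish. In their Section 3.1, runs with smaller learning rates even have larger gradients, larger noise and larger sharpness. They propose to describe training by approximately invariant measures, and prove that the time-averaged change of a bounded loss vanishes. This allows the gradient to be nonzero, but it does not say how large the gradient can be or why it should grow as the step shrinks.

We therefore ask: *how large can the gradient of a fixed network on a fixed dataset be, once SGD with a small step has stabilized the loss?* Our contributions concern cross-entropy training without weight decay.

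- We give a ceiling. For homogeneous networks, invariance and a bounded loss limit the mean squared gradient to $O(1/\eta)$, provided the weights have a finite second moment.
- We construct a linear or ReLU network whose loss is within $o(1)$ of optimal while the squared gradient, the noise variance and the sharpness are all $\Omega(\eta^{-1+\varepsilon})$. With high probability these bounds hold at every iterate of a long plateau. The trajectory never meets a ReLU kink and stays far below the edge of stability.
- We extend the lower bound to the schedules $\eta_0(t+1)^{-\alpha}$ with small $\eta_0$. For two layers, the gradient norm can tend to infinity whenever $0<\alpha<2/3$, which includes Robbins–Monro schedules. For smooth homogeneous networks and these schedules, we also obtain the worst-case iteration exponent $4L$ for finding a small gradient, in place of the usual $4$.

The upper bounds use standard arguments, and the main work is the construction. It is a worst-case example with a chosen initialization. We do not claim that its mechanism is the one at work in ResNet training.

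### 1.1 Related work

Chandramoorthy et al. (2022) use invariant measures to study generalization. Persistent gradients have been linked to the edge of stability (Cohen et al., 2021; Damian et al., 2023). Gradient growth under learning rate decay has been linked to normalization combined with weight decay (Defazio, 2025). Our example has none of these features.

Without global smoothness, Patel et al. (2022) show that SGD either approaches stationary points or diverges. Patel & Berahas (2022) construct special objectives on which diverging gradient descent keeps a nonzero gradient or has unbounded loss. These are the closest counterexamples we know. In ours the objective is an ordinary network loss, it converges to its infimum, and the gradient diverges. Nguegnang et al. (2026) prove convergence of SGD for linear networks in a setting where the iterates stay bounded. The lower bounds of Drori & Shamir (2020) and Arjevani et al. (2023) give the iteration exponent $4$ under bounded smoothness and noise.

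Several of our ingredients are known. Fitting a factorized model can drive its weights to infinity (Razin & Cohen, 2020). Gradient flow conserves differences of squared layer norms (Du et al., 2018). SGD changes these differences at second order, which can limit sharpness (Kunin et al., 2021; Ziyin et al., 2024; Yoo et al., 2025). Our ceiling combines Euler's identity with the fluctuation–dissipation relation of Yaida (2019), and our exit estimate is a drift argument in the style of Hajek (1982).

## 2 A motivating example: a triangular dataset

Let $f(x,\theta)\in\mathbb R^d$ be the logits of a network, and let $\ell(z,y)=\log\sum_je^{z_j}-z_y$. The training loss $L_S$ is the average of $\ell(f(x,\theta),y)$ over a dataset $S$ of size $N$. Let $g(\theta)$ be the gradient on one uniformly random example, drawn independently at each step. SGD is $\theta_{t+1}=\theta_t-\eta_tg(\theta_t)$. The noise and the sharpness are
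$$\sigma^2(\theta)=\mathbb E\|g(\theta)-\nabla L_S(\theta)\|^2,\qquad \Lambda(\theta)=\|\nabla^2L_S(\theta)\|_{\rm op}.$$
We write $L\ge2$ for the depth, $p=L-1$, and $\tau_t=\sum_{k<t}\eta_k$.

**The data.** Take inputs $e_1,\dots,e_n\in\mathbb R^n$ and $d>n+1$ classes. For each $i$, the dataset contains $(e_i,i)$ once and $(e_i,j)$ twice for every $j>i$. Let $L_*$ be the conditional entropy of the label given the input. No predictor has loss below $L_*$.

**The network.** The weights are $u^{(1)},\dots,u^{(p)}\in\mathbb R^n$ and $v\in\mathbb R^d$, and
$$f(e_i,\theta)=a_iv,\qquad a_i=u^{(1)}_i\cdots u^{(p)}_i.\tag{1}$$
This is a linear network with $L-2$ diagonal layers followed by a single hidden neuron. Its loss is real analytic.

It is also realized by a fully connected, bias-free ReLU network of depth $L$, the architecture analyzed by Zhang et al. Give the first $L-2$ matrices the diagonals $u^{(1)},\dots,u^{(p-1)}$ and off-diagonal entries $-1$. Let the last two matrices be $(u^{(p)})^\top$ and $v$. While all $u^{(l)}_i$ are positive, every hidden preactivation is nonzero, and (1) holds in a neighborhood of the weights. The two networks then have the same SGD steps, gradient norm, noise and sharpness.

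**Intuition.** The following calculation for $L=2$ is heuristic and is not used in the proofs. Input $i$ must separate class $i$ from the higher classes, so $v$ needs a gap of order $1/a_i$ there. It must not resolve the next gap, so $\delta=a_i/a_{i+1}$ must be small. The excess loss is about $\delta^2$. Balance between the layers gives $a_n\approx1/a_1$, and hence $a_n^2\approx\delta^{-(n-1)}$.

In one step, the mean gradient raises $a_n^2$ by about $\eta\delta^2$, and the noise lowers it by about $\eta^2a_n^2$. These effects cancel at $\delta\approx\eta^{1/(n+1)}$. The last $d-n$ classes are interchangeable, but label noise keeps their weights about $\sqrt\eta$ apart. The curvature in these directions is about $a_n^2$, so
$$\|\nabla L_S\|\approx\sqrt\eta\,a_n^2\approx\eta^{-1/2+2/(n+1)}.$$

## 3 Ceilings on the gradient

We call a network *smooth and $L$-homogeneous* if $f(x,r\theta)=r^Lf(x,\theta)$ for $r>0$ and its derivative in $\theta$ is locally Lipschitz. Network (1) is an example.

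Write $F(\theta)=\theta-\eta g(\theta)$, and let $F\#\mu$ be the law of $F(\theta)$ when $\theta\sim\mu$. A probability measure $\mu$ is *$\beta$-invariant* if $|F\#\mu(A)-\mu(A)|\le\beta$ for all measurable $A$. It is *invariant* if this holds with $\beta=0$.

**Proposition 3.1.** *Consider a smooth $L$-homogeneous network, or a bias-free ReLU network of depth $L$ with gradients given by backpropagation. If $\mu$ is invariant and has a finite second moment, then*
$$\mathbb E_\mu\big[\|\nabla L_S\|^2+\sigma^2\big]\le\frac{2L}{\eta}\,\mathbb E_\mu[L_S].$$
*If $\mu$ is $\beta$-invariant, and $\mu$ and $F\#\mu$ are supported in $\{\|\theta\|\le R\}$, the same holds with $\beta R^2/\eta^2$ added on the right.*

The next bound applies along trajectories, whose weights need not stay bounded.

**Proposition 3.2.** *For every smooth $L$-homogeneous network, dataset and initialization, there are $c_0,C>0$ with the following property. If deterministic steps satisfy $\eta_k(1+\tau_k)^p\le c_0$ for all $k<t$, then*
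$$\sum_{k<t}\eta_k\,\mathbb E\|\nabla L_S(\theta_k)\|^2\le C\Big(1+\sum_{k<t}\eta_k^2(1+\tau_k)^{2p}\Big).$$

Both proofs are in Appendix A.

## 4 Large gradients at nearly optimal loss

From now on, let
$$\eta_t=\eta_0(t+1)^{-\alpha},\quad 0\le\alpha\le1,\qquad H_t=\min\{(1+\tau_t)^p,\ 1/\eta_t\}.$$
The quantity $H_t$ is roughly the sharpness of our example. It is limited either by the training time or by the step size.

**Theorem 4.1.** *Let $L\ge2$ and $0<\varepsilon<1/2$. There are $n,d$, an initialization $\theta_0$, and constants $c,C,\eta_*>0$ such that the following holds for both networks of Section 2. For every $\alpha\in[0,1]$ and $\eta_0\le\eta_*$, with probability at least $1-\eta_0$, every time $t$ with $\eta_t\le(t+1)^{-\varepsilon}$ satisfies*
$$L_S(\theta_t)-L_*\le CH_t^{-c},\tag{2}$$
$$cH_t^{1-\varepsilon}\le\sigma^2(\theta_t),\ \Lambda(\theta_t)\le CH_t^{1-c},\tag{3}$$
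$$\|\nabla L_S(\theta_t)\|^2\ge cH_t^{-\varepsilon}\Big(\eta_tH_t^2+\frac1{1+\tau_t}\Big).\tag{4}$$
*For $L=2$, this holds for every $\theta_0$ in a nonempty open set.*

If $\alpha\ge\varepsilon$, the theorem covers all times. The proof, in Appendix B, confines SGD to a moving neighborhood of a deterministic curve. It then uses the interchangeable classes to exclude even occasional small gradients.

For constant steps we obtain the following counterpart of Proposition 3.1.

**Theorem 4.2 (the plateau).** *Take the instance of Theorem 4.1 and any sufficiently small constant step $\eta$.*

1. *With probability at least $1-\eta$, all iterates with $\eta^{-2}\le t\le\eta^{-1/\varepsilon}-1$ satisfy*
$$L_S\le L_*+C\eta^c,\qquad \min\{\|\nabla L_S\|^2,\ \sigma^2,\ \Lambda\}\ge c\,\eta^{-1+\varepsilon}.$$
2. *There is an $\exp(-\eta^{-c})$-invariant measure $\mu$, with $\mu$ and $F\#\mu$ supported in $\{\|\theta\|\le C\eta^{-p/2}\}$, such that*
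$$\mathbb E_\mu[L_S]\le L_*+C\eta^c,\qquad \mathbb E_\mu\|\nabla L_S\|^2\ge c\,\eta^{-1+\varepsilon}.$$

For this measure the error term in Proposition 3.1 is negligible. Thus the power of $\eta$ in that proposition cannot be improved for approximately invariant measures, even at nearly optimal loss.

## 5 Implications and open questions

### 5.1 Edge of stability

Zhang et al. suggest heuristically that the squared gradient is the product of the step size, the sharpness and the second moment of the stochastic gradient. In our example, (3) and (4) give
$$\|\nabla L_S\|^2\ge cH_t^{-\varepsilon}\,\eta_t\Lambda\sigma^2,$$
which is a one-sided form of that relation. Also, (3) gives $\eta_t\Lambda\le C\eta_t^c$. The sharpness on the plateau diverges as the step shrinks, yet it is a vanishing fraction of the stability threshold $2/\eta$.

### 5.2 Decreasing the step size can make the gradient diverge

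Let $\alpha_L=(2L-2)/(2L-1)$.

**Corollary 5.1.**

1. *Let $0<\alpha<\alpha_L$ and $\lambda=\min\{\alpha,\ 2p-(2p+1)\alpha\}>0$. Take the instance of Theorem 4.1 with $\varepsilon<\lambda$, and fix $\eta_0\le\eta_*$. With probability at least $1-\eta_0$,*
$$L_S(\theta_t)\to L_*=\inf L_S\qquad\text{and}\qquad\|\nabla L_S(\theta_t)\|^2=\Omega(t^{\lambda-\varepsilon}).$$
2. *Let $\alpha_L\le\alpha\le1$. For every smooth $L$-homogeneous network, dataset and initialization, and all small enough $\eta_0$, the quantity $\liminf_t\|\nabla L_S(\theta_t)\|$ is almost surely finite. It is almost surely zero if $\alpha>\alpha_L$.*

Zhang et al. tested whether persistent gradients come from large steps, short training or nondifferentiability. Part 1 proves that none of the three is necessary.

### 5.3 The cost of finding a small gradient

**Corollary 5.2.** *For a smooth $L$-homogeneous network and all large $t$, the constant step $t^{-1+1/(2L)}$ gives*
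$$\frac1t\sum_{k<t}\mathbb E\|\nabla L_S(\theta_k)\|^2\le Ct^{-1/(2L)}.$$
*Conversely, on the event of Theorem 4.1, every time covered by that theorem satisfies*
$$\|\nabla L_S(\theta_t)\|^2\ge c\,(t+1)^{-1/(2L)-L\varepsilon},$$
*with $c$ independent of $\alpha$ and $\eta_0$.*

Within these schedules, reaching gradient norm $\zeta$ thus takes about $\zeta^{-4L}$ steps in the worst case, up to an arbitrarily small change of exponent. For two layers this is $\zeta^{-8}$.

### 5.4 Discussion

Approximate invariance explains a stable loss, but for homogeneous networks without weight decay it cannot give a gradient bound of a better order than $\eta^{-1/2}$, up to arbitrarily small powers.

Several questions remain. We do not know whether exactly invariant measures attain this exponent. Our lower bounds do not cover weight decay, which the network theorems of Zhang et al. assume. They also do not cover momentum, reshuffling or staged schedules. A final cooldown might beat the exponent $4L$, because the gradient in our example relaxes much faster than the sharpness grows.

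## A Proof of Propositions 3.1 and 3.2

Let $P$ be the softmax of the logits $z$ of the sampled example, and let $\operatorname{Ent}(P)\in[0,\log d]$ be its entropy. Euler's identity, which also holds for ReLU backpropagation, gives
$$\langle\theta,g\rangle=L\langle z,P-e_y\rangle=L(\ell-\operatorname{Ent}(P)).$$
Hence
$$\|\theta-\eta g\|^2-\|\theta\|^2=-2\eta L(\ell-\operatorname{Ent}(P))+\eta^2\|g\|^2.\tag{5}$$

For Proposition 3.1, average (5) over the example and over $\mu$. The left side has mean zero in the invariant case, and mean at most $\beta R^2$ in the other. Now use $\operatorname{Ent}(P)\ge0$ and $\mathbb E\|g\|^2=\|\nabla L_S\|^2+\sigma^2$.

For Proposition 3.2, recall that $\ell$ has bounded first and second derivatives. By homogeneity, $\|g\|\le C\|\theta\|^p$, and $\nabla L_S$ is $CR^{2p}$-Lipschitz on the ball of radius $R\ge1$.

Put $C_1=\|\theta_0\|^2+2L\log d+1$. Suppose that $\|\theta_k\|^2\le C_1(1+\tau_k)$. For small enough $c_0\le1$ we then have $\eta_k\|g\|^2\le1$, and (5) gives $\|\theta_{k+1}\|^2\le\|\theta_k\|^2+C_1\eta_k$. So the norm bound holds for all $k\le t$. The descent lemma yields
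$$\mathbb EL_S(\theta_{k+1})\le\mathbb EL_S(\theta_k)-\eta_k\mathbb E\|\nabla L_S(\theta_k)\|^2+C\eta_k^2(1+\tau_k)^{2p}.$$
Sum over $k$ and use $L_S\ge0$. ∎

## B Proof of Theorem 4.1

### B.1 Conventions and coordinates

Fix integers
$$n\ge1+16L^2/\varepsilon,\qquad \nu\ge4n(2+2/\varepsilon),\qquad d=n+1+36(\nu+1).$$
We then choose $K$ large, $s_0$ large and $\eta_*\le1/s_0$ small, in this order. In this appendix:

- $c,C$ and the positive two-sided constants in $\Theta(\cdot)$ depend only on $L,\varepsilon,n,d$;
- $c_K,C_K$ and the constants in $O(\cdot)$ may also depend on $K$;
- $o(1)$ tends to zero as $s_0\to\infty$ with $K$ fixed, uniformly in time and in the schedule.

Put $s_t=s_0+\tau_t$ and redefine $H_t=\min\{s_t^p,1/\eta_t\}\ge s_0$. Replacing $1+\tau_t$ by $s_t$ changes only the constants in the theorem. We drop the index $t$ when possible. The symbol $\Delta$ denotes a one-step increment, and expectations of increments are conditional on the past.

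We initialize with $u^{(1)}=\dots=u^{(p)}=u$ and $u_i>0$. SGD preserves the equalities, so $a_i=u_i^p$. It also preserves the mean of $v$, which does not affect the loss. On the zero-sum subspace of $\mathbb R^d$ we use the orthonormal Helmert basis, and set
$$h_j=\frac{\sum_{l>j}e_l-(d-j)e_j}{\sqrt{(d-j)(d-j+1)}},\qquad \varphi_j=\langle v,h_j\rangle,\qquad z_{ij}=a_i\varphi_j\qquad(1\le j<d).$$

Let $\pi_i$ be the frequency of input $i$. Let $Q^i$ be its label distribution and $P^i$ its predicted distribution. If the sample is $(e_I,y)$, put $G_j=\langle P^I-e_y,h_j\rangle$. The SGD step is
$$\Delta\varphi_j=-\eta a_IG_j,\qquad \Delta u_i=-\mathbf 1_{\{I=i\}}\,\frac{\eta}{u_i}\sum_jz_{ij}G_j.\tag{6}$$
Finally, set $z_i^*=\sqrt{(d-i)/(d-i+1)}\,\log2$. The softmax of $z_i^*h_i$, taken over the classes $\{i,\dots,d\}$, is $Q^i$.

### B.2 The reference curve

Write $\xi=\log s-2D$ and $\chi=\log H-2D$, and let $D=D_t$ solve
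$$2(n-1)D=\min\{p\xi,\chi\}+\min\{\xi,p\chi\}.\tag{7}$$
The right side decreases in $D$ and is positive at $D=0$, so there is a unique solution and it is positive. Define
$$\delta=e^{-D},\qquad \bar a_n^2=e^{\min\{p\xi,\chi\}},\qquad \bar a_i=\delta^{n-i}\bar a_n.$$
By (7), $\bar a_1^{-2}=e^{\min\{\xi,p\chi\}}$. For the two ends, put
$$\bar M_n=\bar a_n^{2/p},\qquad \bar\Gamma_n=\bar a_n^2,\qquad \bar M_1=\bar a_1^{-2},\qquad \bar\Gamma_1=\bar a_1^{-2/p}.$$

**Lemma B.1.** *The following hold at every time.*

1. *$H^{-\varepsilon/16}\le\delta^2\le H^{-1/(2n)}$, $\ H^{1-\varepsilon/16}\le\bar a_n^2\le H\delta^2$, and $\bar a_1^2\le H^{-1/(2p)}$.*
2. *$\bar M_1,\bar M_n\le s\delta^2$ and $\eta\bar\Gamma_1\le\eta\bar\Gamma_n\le\delta^2$.*
3. *$|\Delta\log\delta|$ and $|\Delta\log\bar a_i|$ are at most $C\eta/s$. The sequence $\bar a_1$ is nonincreasing, and $\bar a_n=1/\bar a_1$ if $p=1$.*
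4. *For each $i\in\{1,n\}$, either (a) $\bar M_i=s\delta^2$ and $\Delta\log\bar M_i\ge\eta/(4s)$, or (b) $\eta\bar\Gamma_i\ge\delta^2/2$.*

*Proof.* By (7), $2(n-1)D\le L\log H$, so $2D\le\varepsilon\log H/(16L)$. Since $\log H\le p\log s$, both $p\xi$ and $\chi$ are at least $(1-\varepsilon/16)\log H$. Substituting into (7) gives $2D\ge\log H/(2n)$. Parts 1 and 2 now follow from the definitions.

We next show that $0\le\Delta\log H\le4L\,\Delta\log s$. This is clear if $H_t=s_t^p$, so suppose that $\eta_ts_t^p>1$. For $\alpha\ge p/L$ we would have $\eta_ts_t^p\le\eta_0(s_0+L\eta_0)^p\le1$, and therefore $\alpha<p/L$. Also $s_t\ge2s_0$ when $\eta_*$ is small. Thus $s_t\le2\tau_t\le2L(t+1)\eta_t$, and
$$\Delta\log H\le\log\frac{\eta_t}{\eta_{t+1}}\le\frac1{t+1}\le\frac{2L\eta_t}{s_t}\le4L\,\Delta\log s.$$

Equation (7) now gives $0\le2(n-1)\Delta D\le8pL\,\Delta\log s$. Hence $\Delta D\le\frac14\Delta\log s$ and $\Delta\xi\ge\eta/(4s)$. The increment bounds in part 3 follow, and the identity for $p=1$ is immediate.

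Let primes denote time $t+1$, and suppose that $\bar a_1'>\bar a_1$. Since $\xi'\ge\xi$, we must have $p\chi'<\min\{\xi,p\chi\}$. As $\xi,\chi'>0$, this implies $\chi'<\min\{p\xi,\chi\}$. Both minima in (7) would then decrease, contradicting $\Delta D\ge0$.

For part 4, suppose the term containing $\xi$ attains the minimum defining $\bar a_i$ at both times $t$ and $t+1$. Then $\bar M_i=e^\xi$ at both times, and (a) holds. Otherwise the term containing $\chi$ is strictly smaller at one of these times. This is impossible when $H=s^p$, because then $\chi\ge p\xi$. So at that time $H=1/\eta$ and $\eta\bar\Gamma_i=\delta^2$. Part 3 and $\eta_t\ge\eta_{t+1}$ give (b). ∎

### B.3 The tube and one step inside it

Let $J_i=\{i\}$ for $i<n$, and $J_n=\{n,\dots,d-1\}$. The *fast variables* are
$$r_i=z_{ii}-z_i^*\quad(i\le n),\qquad r_j=z_{nj}\quad(n<j<d).$$
The *slow variables* $q_1,\dots,q_n$ are defined by
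$$\Phi_i(q_i)=b_i:=u_i^2-\sum_{j\in J_i}\varphi_j^2,\qquad \Phi_i(q)=e^{2q/p}-(z_i^*)^2e^{-2q}.$$
Each $\Phi_i$ is an increasing bijection of $\mathbb R$ with $|\Phi_i''|\le2\Phi_i'$. Consequently, when $x/\Phi_i'(q)$ is small,
$$\Phi_i^{-1}(\Phi_i(q)+x)=q+x/\Phi_i'(q)+O\big(x^2/\Phi_i'(q)^2\big).\tag{8}$$

Put $m_i=Ln+(i-1)(n-i)$. The *tube* at time $t$ is the set of weights as in Section B.1 with
$$|r_j|<\delta^{2/3}\quad(j<d),\qquad |q_i-\log\bar a_i|<Km_i\quad(i\le n).$$
We choose $\theta_0$ with $a_i=\bar a_i$ and $r=0$. It does not depend on the schedule, because $H_0=s_0^p$ for small $\eta_*$. For $L=2$, any point of a small neighborhood works equally well. Let $T$ be the first time at which $\theta_t$ is outside the tube.

In the tube, $b_i=\Phi_i(\log a_i)+O(\delta^{2/3}a_i^{-2})$, so (8) gives $q_i=\log a_i+o(1)$. Define
$$w_i=a_{i-1}/a_i,\qquad M_i=u_i^2+a_i^{-2}\ge1,\qquad \Gamma_i=a_i^2+u_i^{-2}\ge1.$$
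Then $\Phi_i'(q_i)=\Theta(M_i)$. Lemma B.1 shows that $\delta$, $a_1$ and $1/a_n$ are $o(1)$, and that
$$c_K\delta\le w_i\le C_K\delta,\qquad M_i=O(s\delta^2),\qquad \Gamma_i=O(\bar a_n^2),\qquad \eta\Gamma_i=O(\delta^2).\tag{9}$$
For $1<i<n$ we have $a_i=O(\delta\bar a_n)$ and $1/a_i=O(\delta/\bar a_1)$. Therefore
$$M_i=o(s\delta^2),\qquad \eta\Gamma_i=o(\delta^2)\qquad(1<i<n).\tag{10}$$

We need three facts about an input $i$.

*Lower classes are negligible.* For $j<i$ we have $z_{ij}\ge c_K/\delta$. The logit of class $j$ is at least $z_{ij}$ below the mean logit of the higher classes, so $P^i_j\le e^{-c_K/\delta}$. The vector $h_j$ is constant on $\{i,\dots,d\}$, and this set contains the label. Hence $G_j=O(e^{-c_K/\delta})$ when $I=i>j$. All of $u_i^{\pm1}$, $a_i^{\pm1}$ and $\varphi_j$ are $O(\delta^{-n})$. So these $G_j$, multiplied by any of the coefficients below, are smaller than every fixed power of $\delta$.

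*Higher coordinates are small.* For $i<n$,
$$z_{i,i+1}=\Theta(w_{i+1}),\qquad z_{ij}=O(\delta^{5/3})\quad(j>i+1).\tag{11}$$

*The mean residual is nearly linear.* The derivative of the softmax over $\{i,\dots,d\}$ at $z_i^*h_i$ is $\operatorname{diag}(Q^i)-Q^i(Q^i)^\top$. Each $h_j$ with $j>i$ is an eigenvector, since $Q^i$ is constant on its support. By orthogonality $h_i$ is an eigenvector too. The eigenvalues $\kappa_{ij}$ are positive. Taylor's theorem gives
$$\mathbb E[G_j\mid I=i]=\kappa_{ij}\big(z_{ij}-z_i^*\mathbf 1_{\{j=i\}}\big)+O(\delta^{4/3})\qquad(j\ge i).\tag{12}$$
Also $\operatorname{Var}(G_i\mid I=i)=\kappa_{ii}>0$.

**Lemma B.2.** *A step from the tube keeps every $u_i$ positive. For $j\in J_i$ it satisfies*
$$|\Delta r_j|=O(\eta\Gamma_i),\qquad \mathbb E\Delta r_j=-\eta\Gamma_i\big(\Theta(1)\,r_j+o(\delta^{2/3})\big).$$
*Moreover $|\Delta q_i|=O(\eta\delta/M_i)$, and*
$$\mathbb E\Delta q_i=\frac\eta{M_i}\big(\Theta(w_i^2)-\Theta(w_{i+1}^2)\big)\qquad(1<i<n),$$
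$$\mathbb E\Delta q_n=\frac\eta{M_n}\big(\Theta(w_n^2)-\Theta(\eta\Gamma_n)\big),\qquad -\mathbb E\Delta q_1=\frac\eta{M_1}\big(\Theta(w_2^2)-\Theta(\eta\Gamma_1)\big).$$

*Proof.* If $I=i$, then $\sum_jz_{ij}G_j=z_{ii}G_i+o(1)$. Thus $\Delta u_i/u_i=O(\eta u_i^{-2})=o(1)$, which proves positivity. For $j\in J_i$, we have $\Delta\varphi_j=O(\eta a_i)$ if $I=i$, and $\Delta\varphi_j=O(\eta\delta a_i)$ otherwise.

For $i\le n$ it follows that
$$\Delta r_i=a_i\Delta\varphi_i+pz_{ii}\Delta u_i/u_i+O(\eta^2\Gamma_i^2)=O(\eta\Gamma_i).$$
By (6), (9), (11) and (12),
$$\mathbb E\Delta r_i=-\eta\pi_i\kappa_{ii}\big(a_i^2+pz_{ii}^2u_i^{-2}\big)r_i+O(\eta\Gamma_i\delta).$$
For $j>n$ we have $\Delta r_j=a_n\Delta\varphi_j+O(\delta^{2/3}\eta u_n^{-2})$, and $u_n^{-2}=o(\Gamma_n)$. So (12) gives the claim for these $j$ as well.

By (6), the part of $\Delta b_i$ that is linear in $\eta$ equals
$$-2\eta\sum_{j\notin J_i}z_{ij}G_j\quad\text{if }I=i,\qquad\quad 2\eta\sum_{j\in J_i}z_{Ij}G_j\quad\text{if }I\ne i.$$
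The terms with $I=i$ and $j\in J_i$ have cancelled. What remains is $O(\eta\delta)$. By (11) and (12), its mean is
$$\eta\big(\Theta(w_i^2)-\Theta(w_{i+1}^2)+o(\delta^2)\big),\tag{13}$$
with the convention $w_1=w_{n+1}=0$.

The quadratic part is $(\Delta u_i)^2-\sum_{j\in J_i}(\Delta\varphi_j)^2=O(\eta^2\Gamma_i)$.

- For $1<i<n$, it is $o(\eta\delta^2)$ by (10).
- For $i=n$, its mean is $-\Theta(\eta^2\Gamma_n)$, because $a_n$ is large and $G_n$ has positive conditional variance.
- For $i=1$, its mean is $\Theta(\eta^2\Gamma_1)$, because $u_1$ is small and $G_1$ has positive conditional variance.

In all cases $\Delta b_i=O(\eta\delta)$. Now apply (8). Its error is $O(\eta^2\delta^2/M_i^2)=o(\eta\delta^2/M_i)$. Since $w_2,\dots,w_n\ge c_K\delta$, every $o(\delta^2)$ term is absorbed into a $\Theta(w^2)$ term. ∎

### B.4 SGD stays in the tube

Put $\gamma_t=\eta_t^{1/(4n)}$.

**Lemma B.3.** *For every $t$, $\ \mathbb P(T\le t)\le C\sum_{k\le t}\exp(-1/(2\gamma_k))$.*

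*Proof.* Consider the finitely many processes
$$Y=\pm r_j/\delta^{2/3}\qquad\text{and}\qquad Y=1\pm(q_i-\log\bar a_i)-Km_i.$$
All of them start below $1/2$, and $T$ is the first time one of them is at least $1$. We claim that before $T$ each has a bound $B_t\le1/4$, determined by the past, such that
$$|\Delta Y|\le B_t,\qquad\text{and}\qquad \mathbb E\Delta Y\le-B_t^2/\gamma_t\ \text{ whenever }Y\ge1/2.\tag{14}$$

Assume (14) for now. Suppose $Y$ crosses $1/2$ upward at time $k$, so that $Y_k\le3/4$. Stop it at $T$ or when it next falls below $1/2$. By Hoeffding's lemma and the monotonicity of $\gamma$, the stopped process $\exp(2Y/\gamma_k)$ is a supermartingale. This excursion therefore reaches $1$ with probability at most $\exp(-1/(2\gamma_k))$. A union bound proves the lemma. It remains to verify (14).

**Fast variables.** The motion of $\delta$ contributes $O(\eta/s)=o(\eta\Gamma_i)$ to $\Delta Y$. By Lemma B.2 we can take $B=C_K\eta\Gamma_i\delta^{-2/3}$, and the drift is at most $-c\eta\Gamma_i$ when $Y\ge1/2$. By (9) and $\bar a_n\le\delta^{-(n-1)}$,
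$$\eta\Gamma_i\delta^{-4/3}\le C_K\min\{\delta^{2/3},\ \eta\delta^{-2n+2/3}\}\le C_K\eta^{1/(3n)}=o(\gamma).$$
This gives (14).

**Slow variables.** By (9), $\eta/s=O(\eta\delta^2/M_i)$, so we can take $B=C_K\eta\delta/M_i$. Since $\eta=o(\gamma)$ and $M_i\ge1$, it suffices to show that
$$\mathbb E\Delta Y\le-c_K\eta\delta^2/M_i\qquad\text{when }Y\ge1/2.\tag{15}$$

*Interior indices.* Let $1<i<n$, and take the plus sign. The sequence $\log\bar a_i$ is affine in $i$, and $2m_i-m_{i-1}-m_{i+1}=2$. Hence $\log(w_{i+1}/w_i)\ge2K-2$. For large $K$, Lemma B.2 gives $\mathbb E\Delta q_i\le-c\eta w_{i+1}^2/M_i$. By (10), the reference moves by only $o(\eta\delta^2/M_i)$. This proves (15). For the minus sign, exchange $w_i$ and $w_{i+1}$.

At the ends, call the direction of increasing $q_n$, or decreasing $q_1$, *outward*. Write $w=w_n$ or $w=w_2$, respectively. At each end $m_i=Ln>pn$, and the neighboring value of $m$ is larger by $n-2$.

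*An end near its inner wall.* Here $w\ge ce^{-K(n-2)}\delta$, while $M_i/\bar M_i$ and $\Gamma_i/\bar\Gamma_i$ are at most $Ce^{-2Kn}$. By Lemma B.1(2),
$$w^2\ge ce^{4K}\max\{M_i/s,\ \eta\Gamma_i\}.$$
For large $K$, the outward drift of $q_i$ is at least $c\eta w^2/M_i$. This is more than twice the bound $C\eta/s$ on the motion of the reference, so (15) holds.

*An end near its outer wall.* Here $w\le Ce^{K(n-2)}\delta$, while $M_i/\bar M_i$ and $\Gamma_i/\bar\Gamma_i$ are at least $ce^{2Kn}$. We use the two cases of Lemma B.1(4).

In case (a), the outward drift of $q_i$ is at most $C\eta w^2/M_i\le Ce^{-4K}\eta/s$. The reference moves outward by at least $\eta/(8s)$. Since $M_i\ge cs\delta^2$, this gives (15).

In case (b), $\eta\Gamma_i\ge ce^{2Kn}\delta^2\ge ce^{4K}w^2$. So $q_i$ drifts inward by at least $c\eta^2\Gamma_i/M_i$. This gives (15) unless the reference also moves inward. By Lemma B.1(3), that requires $i=n$ and $p\ge2$. In this case $\Gamma_n/M_n=a_n^{2-2/p}\ge ce^K\bar\Gamma_n/\bar M_n$, and so
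$$\eta^2\Gamma_n/M_n\ge ce^K\eta/s.$$
For large $K$ the drift is again more than twice the motion of the reference. ∎

### B.5 Loss, noise and sharpness in the tube

On the support of $Q^i$ we have $P^i_l=Q^i_l(1+O(\delta^{2/3}))$. Hence $L_S-L_*=O(\delta^{2/3})$, and Lemma B.1(1) gives (2).

By (6) and (9), $\|g\|^2=O(\bar a_n^2)$. The $\varphi_n$-coordinate of $g$ has variance at least $\pi_n\kappa_{nn}a_n^2$. Since the loss is convex in $v$, input $n$ also gives $\partial^2L_S/\partial\varphi_n^2\ge ca_n^2$.

For the upper bound on $\Lambda$, view the loss of input $i$ as a function of $(z_{ij})_j$. Its first two derivatives are bounded, and they are exponentially small if they involve an index $j<i$. For $j\ge i$, the monomial $z_{ij}=u_i^{(1)}\cdots u_i^{(p)}\varphi_j$ is bounded. Its first derivatives in the weights are $O(\Gamma_i^{1/2})$ and its second derivatives are $O(\Gamma_i)$. Thus $\sigma^2$ and $\Lambda$ both lie in $[c_K\bar a_n^2,C_K\bar a_n^2]$, and Lemma B.1(1) gives (3).

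Next, regard $b_n$ as a function of all the weights by using $u_n^{(1)}$ for $u_n$. Equation (13) says that $-\langle\nabla b_n,\nabla L_S\rangle\ge c_K\delta^2$. Since $\|\nabla b_n\|^2\le CM_n=O(s\delta^2)$, every point of the tube satisfies
$$\|\nabla L_S\|^2\ge c_K\delta^2/s\ge c_KH^{-\varepsilon}/s.\tag{16}$$
This proves (4) whenever $\eta H^2s\le1$.

### B.6 Excluding small gradients

Let $\Pi$ be the matrix with rows $h_{n+1},\dots,h_{d-1}$, and put $\psi=\Pi v\in\mathbb R^{36(\nu+1)}$. Then $\Pi Q^i=0$ for every $i$.

In the tube $a_i\|\psi\|=o(1)$. For $l>n$ we can write $P^i_l=\bar P^i\exp(a_i(\Pi^\top\psi)_l)$, with a scalar $\bar P^i=\Theta(1)$. Hence $\Pi P^i=\bar P^ia_i\psi+O(a_i^2\|\psi\|^2)$, and
$$\|\nabla_\psi L_S\|=\Big\|\sum_i\pi_ia_i\Pi P^i\Big\|=\Theta(a_n^2\|\psi\|).\tag{17}$$
Each pair $(e_i,l)$ with $l>n$ has probability $2/N$, and $\Pi\Pi^\top=\mathrm{Id}$. Therefore
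$$\mathbb E[\Delta\psi\,\Delta\psi^\top]=\frac{2\eta^2}N\Big(\sum_ia_i^2\Big)(\mathrm{Id}+o(1)).\tag{18}$$

**Lemma B.4.** *If $\eta_tH_t^2s_t>1$, then*
$$\mathbb P\big(t<T,\ \|\nabla L_S(\theta_t)\|^2<c_K\eta_tH_t^{2-\varepsilon}\big)\le C_K\eta_t^{2+2/\varepsilon}.$$

*Proof.* In this proof $\eta,\gamma,H,s,\bar a_n$ denote values at time $t$. Put $\rho=\eta\bar a_n^2$. By Lemma B.1(1), $\rho\le\eta H^{1-1/(2n)}\le\gamma^2$.

The hypothesis gives $s>\eta^{-1/(2p+1)}$. Hence $H\ge\eta^{-1/3}$ and $\bar a_n^2\ge\eta^{-1/6}$. Since $\eta_k\le\eta_t(t+1)/(k+1)$ for $k\le t$,
$$\tau_t\le\eta_t(t+1)(1+\log(t+1)).\tag{19}$$
If $t+1<1/\eta$, this would give $s\le s_0+1+\log(1/\eta)$, which is impossible for small $\eta_*$. So $t+1\ge1/\eta$, and $\rho t\ge\eta^{-1/6}/2$.

Consider times $k$ with $\lceil t/2\rceil\le k\le t$. We have $\eta\le\eta_k\le2\eta$. The sum of $\eta_k/s_k$ over these $k<t$ is at most $1$. By Lemma B.1(3), the reference value $\bar a_n$ therefore changes by at most a constant factor on this window.

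Set $X_k=\psi_k/\sqrt\eta$. For $k<T$, equations (6), (17) and (18) give
$$\|\Delta X\|\le C_K\sqrt\rho,\qquad \|\mathbb E\Delta X\|\le C_K\rho\|X\|,\qquad \mathbb E[\Delta X\Delta X^\top]=\rho'(\mathrm{Id}+o(1)),$$
where $c_K\rho\le\rho'\le C_K\rho$. Let $Z=\|X\|^2+\gamma$. Since $\rho/\gamma=o(1)$, we obtain
$$|\Delta Z|=o(Z),\qquad \mathbb E\Delta Z\ge18(\nu+1)\rho'-C_K\rho Z,\qquad \mathbb E(\Delta Z)^2\le17\rho'Z.$$

For small $|x|$ we have $(1+x)^{-\nu}\le1-\nu x+\nu(\nu+1)x^2$. So $V=Z^{-\nu}$ satisfies
$$\mathbb E[V_{k+1}\mid\text{past}]\le V_k\big(1+C_K\rho-c_K\rho/Z_k\big)\le(1-\rho)V_k+C_K'\rho.$$
For the last inequality, either $Z_k\le c_K/(C_K+1)$, or $V_k$ is bounded by a constant. Iterating, and using $V\le\gamma^{-\nu}$, gives
$$\mathbb E[V_t\mathbf 1_{\{t<T\}}]\le(1-\rho)^{\lfloor t/2\rfloor}\gamma^{-\nu}+C_K'\le1+C_K'.$$
By Markov's inequality,
$$\mathbb P(t<T,\ \|X_t\|^2\le\gamma)\le C_K\gamma^\nu\le C_K\eta^{2+2/\varepsilon}.$$

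If $t<T$ and $\|X_t\|^2>\gamma$, then (17) gives $\|\nabla L_S\|^2\ge c_K\bar a_n^4\eta\gamma$. Finally, $\bar a_n^4\ge H^{2-\varepsilon/8}$ and $\gamma\ge H^{-3/(4n)}\ge H^{-\varepsilon/2}$. ∎

### B.7 Conclusion

The times with $\eta_t\le(t+1)^{-\varepsilon}$ form an initial segment of the nonnegative integers. On this segment,
$$\eta_t^{2+2/\varepsilon}\le\eta_0^2(t+1)^{-2}.$$
So the failure probabilities in Lemmas B.3 and B.4 sum to at most $C_K\eta_0^2\le\eta_0$. Outside these events, Section B.5 and Lemma B.4 give (2)–(4). All $u_i$ stay positive, so the conclusions also hold for the ReLU network. ∎

## C Proof of Theorem 4.2

For $t\ge\eta^{-2}$ we have $\tau_t\ge1/\eta$, and hence $H_t=1/\eta$. Part 1 follows from Theorem 4.1.

For part 2, put $t_1=\lceil\eta^{-2}\rceil$ and $t_2=\lceil\exp(\eta^{-1/(4n)}/4)\rceil$. By Lemma B.3, $\mathbb P(T\le t_2)\le1/4$ for small $\eta$. Define
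$$\mu_t=\mathbb P(\theta_t\in\cdot\,,\ t<T),\qquad Z=\sum_{t_1\le t<t_2}\mathbb P(t<T),\qquad \mu=\frac1Z\sum_{t_1\le t<t_2}\mu_t.$$
Then $Z\ge t_2/2$, and telescoping gives
$$Z(F\#\mu-\mu)=\mu_{t_2}+\mathbb P(\theta_T\in\cdot\,,\ t_1<T\le t_2)-\mu_{t_1}.$$
The first two terms together have mass at most $1$, and so does the third. Thus $\mu$ is $(2/t_2)$-invariant.

In the tube, $\|\theta\|^2\le C_K(\bar M_1+\bar M_n)\le C_K\eta^{-p}$, and one step has bounded length. This gives the claim about supports. The loss bound holds throughout the tube. By Lemma B.4, each $\mu_t$ in the sum gives mass at least $1/2$ to points with $\|\nabla L_S\|^2\ge c_K\eta^{-1+\varepsilon}$. The gradient bound follows. ∎

## D Proof of Corollaries 5.1 and 5.2

**Corollary 5.1.** In part 1 we have $\varepsilon<\alpha$, so Theorem 4.1 covers all times. For fixed $\eta_0$, $H_t$ has order $t^{\min\{\alpha,\,p(1-\alpha)\}}$. Thus $H_t\to\infty$, $H_t=O(t)$, and $\eta_tH_t^2$ has order $t^\lambda$. Apply (2) and (4).

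In part 2 we have $\alpha\ge p/L$. So $\eta_t(1+\tau_t)^p\le\eta_0(1+L\eta_0)^p$, and Proposition 3.2 applies for small $\eta_0$. The sequence $\eta_t(1+\tau_t)^{2p}$ is bounded, and it tends to zero if $\alpha>\alpha_L$. Divide the bound of Proposition 3.2 by $\tau_t\to\infty$. It follows that $\liminf_t\mathbb E\|\nabla L_S(\theta_t)\|^2$ is finite, and that it is zero if $\alpha>\alpha_L$. Fatou's lemma completes the proof. ∎

**Corollary 5.2.** With the stated constant step $\eta$, we have $\tau_t=t^{1/(2L)}$ and $\eta(1+\tau_t)^p=O(t^{-1/2})$. Proposition 3.2 bounds the average by
$$C\big(1/\tau_t+\eta(1+\tau_t)^{2p}\big)=O(t^{-1/(2L)}).$$

For the lower bound, put $t'=(t+1)(1+\log(t+1))$. We claim that
$$\eta_tH_t^2+\frac1{1+\tau_t}\ge\tfrac12(t')^{-1/(2L)}.$$
This is clear if $H_t=1/\eta_t$, or if $\tau_t\le(t')^{1/(2L)}$. Otherwise (19), which holds at every time, gives
$$\eta_tH_t^2\ge\tau_t^{2p+1}/t'\ge(t')^{-1/(2L)}.$$
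Now use (4) and $H_t\le(t+1)^p$, and absorb the logarithm into $(t+1)^\varepsilon$. ∎
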